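Claude

*Autonomous unpublished manuscript*

HOMOGENEOUS EMBEDDINGS: OPTIMAL LATENT DIMENSIONS FOR MAGNITUDE-PRESERVING AUTOENCODERS

## ABSTRACT

The encoder of a homogeneous autoencoder commutes with rescaling and preserves a prescribed magnitude. For smooth magnitudes, latent dimension $2m+2$ is known to suffice for an $m$-dimensional data manifold in $\mathbb R^D$. Sharper bounds and nonsmooth magnitudes were left open, and we settle both questions. For every continuous magnitude, latent dimension $\min\{D,2m+2\}$ suffices. This falls to $\min\{D,2m+1\}$ unless the magnitude is constant on an open piece of the data. Both bounds are optimal for all $m<D$, and every compact manifold can be moved into a position that requires them. Generic centring removes these obstructions. If $D\ge 2m+2$ and the data manifold is compact or has conic ends, then latent dimension $2m$ suffices for the Euclidean magnitude about almost every origin. For any magnitude, it then suffices to have one coordinate more than an unconstrained smooth encoder needs. We also construct decoders that recover the data and the full tail measure exactly.

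## 1 INTRODUCTION

Rainfall fields, portfolio losses and other heavy-tailed observations are often analysed through a magnitude and a direction. When the data lie on a low-dimensional manifold, one would like to compress them without disturbing this decomposition. The Homogeneous Autoencoder (HAE) of Anonymous (2026) does so by copying the magnitude into the latent space and computing the latent direction from the ambient direction alone.

This constraint changes the embedding problem. A single map on directions has to separate the observations at every magnitude, and the same direction may occur at many magnitudes. Anonymous (2026, Proposition 8) shows that $2m+2$ latent coordinates suffice when the magnitude is smooth. That paper asks for sharper bounds and for an extension to magnitudes such as $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

We determine the worst-case latent dimension for all $m$ and $D$ (Table 1). Theorem 5 removes the smoothness assumption and saves a coordinate whenever the magnitude is nowhere locally constant on the data (§3). Theorem 7 gives matching lower bounds, so the saving is impossible without an assumption on the data (§4). The obstructions come from the position of the data relative to the origin, and occur even for spheres. For almost every origin, Theorem 10 reaches the dimension $2m$ of the strong Whitney theorem (§5). The encoders of Theorem 5 can also be paired with exact decoders that return the whole tail measure (§6).

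Table 1: Latent dimensions for an $m$-manifold $U\subset\mathbb R^D$. The lower bounds in rows two and three hold for every ambient magnitude that is smooth on some open set. The last two rows assume $D\ge2m+2$, and their optimality refers to smooth encoders. Tameness and $\operatorname{emb}(U)$ are defined in §5.

| Data | Magnitude | Sufficient dimension | Optimality |
|---|---|---|---|
| Any (Anonymous, 2026) | smooth | $2m+2$ | left open |
| Any | any | $\min\{D,2m+2\}$ | all $m<D$ |
| Plateau-free | any | $\min\{D,2m+1\}$ | all $m<D$ |
| Tame, almost every origin | Euclidean | $2m$ | $m$ a power of two |
| Tame, almost every origin | any | $\operatorname{emb}(U)+1$ | within one for every $U$ |

## 2 PRELIMINARIES

**Setup and notation.** Write $\mathbb O_d:=\mathbb R^d\setminus\{0\}$. The Euclidean norm is $\|\cdot\|$, its unit sphere is $S^{d-1}$, and $\pi(x):=x/\|x\|$. Manifolds are smooth and second countable, and have no boundary unless one is mentioned. The data region $U$ is a nonempty embedded $m$-dimensional submanifold of $\mathbb O_D$, with $1\le m<D$. It need not be compact or connected. The first two definitions follow Anonymous (2026).

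**Definition 1** (Radial functional)**.** A *radial functional* is a continuous function $r_d:\mathbb R^d\to[0,\infty)$ that is positive on $\mathbb O_d$ and satisfies $r_d(\lambda x)=\lambda r_d(x)$ for $\lambda>0$. It is *smooth* if it is smooth on $\mathbb O_d$. We write $\mathbb S_r^{d-1}:=\{r_d=1\}$ and $\theta(x):=x/r_d(x)$.

**Definition 2** (HAE encoder)**.** Given radial functionals $r_D$ and $r_\ell$, an *HAE encoder* of latent dimension $\ell$ is a map

$$f(x)=r_D(x)\,e(\theta(x)),\qquad x\in\mathbb O_D,$$

where $e:\mathbb S_r^{D-1}\to\mathbb S_r^{\ell-1}$ is continuous. Thus $f(\lambda x)=\lambda f(x)$ for $\lambda>0$, and $r_\ell(f(x))=r_D(x)$.

Since $r_\ell\circ f=r_D$, the regularity of an encoder is limited by that of the radial functionals. The next definition takes this into account.

**Definition 3** (Faithful encoder)**.** An HAE encoder $f$ is *faithful* on $U$ if the following hold.

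1. It is injective on $U$, and hence a topological embedding of each compact subset.
2. If $r_D$ and $r_\ell$ are Lipschitz, then $f$ is bi-Lipschitz on each compact subset of $U$.
3. If $r_D$ and $r_\ell$ are smooth, then $f$ is smooth and $f|_U$ is an immersion.

All norms are Lipschitz. The earlier result gives properties 1 and 3 when both functionals are smooth and $2m+2\le\ell<D$.

## 3 EXISTENCE FOR ARBITRARY RADIAL FUNCTIONALS

**Encoder.** For a smooth map $g:S^{D-1}\to\mathbb R^{\ell-1}$, define the HAE encoder

$$f_g(x):=r_D(x)\,\frac{[g(\pi(x)),1]}{r_\ell([g(\pi(x)),1])},\tag{3.1}$$

where $[w,1]$ appends a coordinate to $w$. For linear $g$ this is the construction of Anonymous (2026) with $\pi$ in place of $\theta$. The replacement keeps $g\circ\pi$ smooth however rough $r_D$ is.

**Plateaus.** Only pairs of equal magnitude need to be separated by $g$. These pairs form a nowhere dense subset of $U\times U$ unless $U$ has a plateau.

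**Definition 4** (Plateau)**.** A *plateau* is a nonempty open subset of $U$ on which $r_D$ is constant. The region $U$ is *plateau-free* if it has none.

The region is plateau-free if $r_D|_U$ is a Morse function or has no critical points. It is also plateau-free if it carries a random vector $X$ that gives positive probability to every nonempty open subset and whose magnitude $r_D(X)$ has no atoms.

**Theorem 5** (Existence of faithful encoders, proof in Appendix B.2)**.** *Let $r_D$ and $r_\ell$ be arbitrary radial functionals. An HAE encoder faithful on $U$ exists if either*

*(a) $\ell\ge\min\{D,2m+2\}$, or*

*(b) $U$ is plateau-free and $\ell\ge\min\{D,2m+1\}$.*

*When $\ell<D$, one may take (3.1) with $g(\xi)=J\xi$ for any $J\in\mathbb R^{(\ell-1)\times D}$ outside a meagre set. This set is Lebesgue null in case (a). It is also null in case (b) if every level set of $r_D|_U$ is null in $U$.*

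In the last two situations a Gaussian random matrix works almost surely. A nonlinear $g$ can accommodate plateaus at dimension $2m+1$ as well, provided they do not lie behind one another.

**Proposition 6** (Plateaus with disjoint directions, proof in Appendix B.3)**.** *Let $U$ be compact and $r_D$ smooth, and let $\Pi$ be the closure of the union of all plateaus. If no ray from the origin meets $\Pi$ twice, then an HAE encoder faithful on $U$ exists for every $\ell\ge2m+1$ and every $r_\ell$.*

This applies in particular when all plateaus have the same magnitude, as for normalised data.

## 4 OPTIMALITY OF THE LATENT DIMENSION

Every $m$-manifold embeds in $\mathbb R^{2m}$ (Whitney, 1944), so a lower bound above $2m$ cannot come from the topology of $U$ alone. The set of directions $\theta(U)$, however, need not be a manifold. We arrange for it to contain a simplicial complex that is hard to embed. Each pair of disjoint faces is placed at its own magnitude. The faces then become disjoint discs in $\mathbb R^D$, which fit into any manifold, but the angular map still has to separate all the pairs at once.

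Without plateaus there is only room for a complex of dimension $m-1$ at each magnitude, which gives the lower bound $2m$. To gain the last dimension, we move the complex as the magnitude increases until two of its vertices have changed places. An injective encoder into $\mathbb R^{2m}$ would then produce an odd integer equal to its own negative.

**Theorem 7** (Matching lower bounds, proof in Appendix C.2)**.** *Let $1\le m<D$, let $r_D$ be smooth on some nonempty open set, and let $U_0\subset\mathbb O_D$ be any nonempty compact $m$-dimensional submanifold.*

*(a) $U_0$ is smoothly isotopic in $\mathbb O_D$ to a submanifold $U$ on which no HAE encoder with $\ell<\min\{D,2m+2\}$ is injective.*

*(b) $U_0$ is smoothly isotopic in $\mathbb O_D$ to a plateau-free submanifold $U$ on which no HAE encoder with $\ell<\min\{D,2m+1\}$ is injective. If $r_D$ is smooth, then $r_D|_U$ can be taken to be a Morse function, and the conclusion persists after deleting its critical points.*

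*In both cases there is $\eta>0$, depending only on $U$, such that every such encoder, for every $r_\ell$, identifies two points of $U$ at distance at least $\eta$.*

Below these dimensions, every decoder therefore has worst-case reconstruction error at least $\eta/2$. The hypothesis on $r_D$ holds for all the norms $\|\cdot\|_p$ with $1\le p\le\infty$.

**Remark 8** (Rough data)**.** Theorem 5 allows rough magnitudes, but it does not extend to topological submanifolds. Let $r_D$ be Euclidean and let $\gamma:[1,2]\to S^{D-1}$ be a continuous surjection. The sets $\{t\gamma(t)\}$ and $\{-t\gamma(t)\}$ are disjoint arcs. If $\ell<D$, the Borsuk–Ulam theorem gives $t$ with $f(\gamma(t))=f(-\gamma(t))$, and so $f(t\gamma(t))=f(-t\gamma(t))$. No HAE encoder that reduces dimension is injective on the union of these arcs.

## 5 GENERIC CHOICE OF ORIGIN

The examples of Theorem 7 rely on exact alignments along rays. If the origin can be perturbed, these alignments disappear. To include unbounded data, let $\kappa(x):=[x,1]/\|[x,1]\|$, which identifies $\mathbb R^D$ with an open hemisphere of $S^D$.

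**Definition 9** (Tame manifold)**.** A submanifold $U\subset\mathbb R^D$ is *tame* if $\kappa(U)=N\setminus\partial N$ for a compact smooth submanifold $N\subset S^D$, possibly with boundary.

Compact manifolds are tame, as are the interiors of compact submanifolds with boundary. So is any properly embedded manifold that agrees, outside a ball, with the cone over a compact submanifold of $S^{D-1}$. Every compact subset of a submanifold has a tame neighbourhood in it.

Let $\operatorname{emb}(U)$ be the least $n$ for which $U$ embeds smoothly in $\mathbb R^n$. This is the latent dimension that an unconstrained smooth embedding requires.

**Theorem 10** (Embeddings about almost every origin, proof in Appendix D.2)**.** *Let $U\subset\mathbb R^D$ be a tame $m$-manifold with $D\ge2m+2$. For Lebesgue-almost every $c\in\mathbb R^D$, the translate $U-c$ lies in $\mathbb O_D$ and has a faithful HAE encoder, for every $r_\ell$, in each of the following cases.*

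*(a) $\ell\ge\operatorname{emb}(U)+1$ and $r_D$ is arbitrary.*

*(b) $\ell\ge2m$, $U$ has no compact component and $r_D$ is arbitrary.*

*(c) $\ell\ge2m$ and $r_D$ is Euclidean.*

For smooth encoders, the dimension in (c) is optimal when $m$ is a power of two, because $\mathbb{RP}^m$ then does not embed in $\mathbb R^{2m-1}$ (Milnor & Stasheff, 1974, §11). The additional coordinate in (a) can be necessary for an open set of origins (Example D.2).

Theorems 7 and 10 show how much the origin can matter. A smoothly embedded $m$-sphere may need $2m+2$ latent coordinates, and only $m+2$ after an arbitrarily small translation.

## 6 CONSEQUENCES FOR EXTREME-VALUE ANALYSIS

**Recovery of the tail measure.** A random vector $X$ is *regularly varying* with tail measure $\mu$ if $t\,\mathbb E\,\chi(X/b(t))\to\int\chi\,d\mu$ for every bounded continuous $\chi$ that vanishes near the origin. Here $b(t)\to\infty$, and $\mu$ is a nonzero measure on $\mathbb O_D$ that is finite away from the origin. The HAE decoder and its leading term are

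$$\begin{aligned}h(z)&=r_\ell(z)\,\theta\Big(\tilde E(\theta(z))+\Delta\big(\theta(z),(1+r_\ell(z))^{-1}\big)-\Delta(\theta(z),0)\Big),\\ h_{\rm hom}(z)&=r_\ell(z)\,\theta\big(\tilde E(\theta(z))\big),\end{aligned}\tag{6.1}$$

for continuous maps $\tilde E:\mathbb S_r^{\ell-1}\to\mathbb O_D$ and $\Delta:\mathbb S_r^{\ell-1}\times[0,1]\to\mathbb R^D$.

Anonymous (2026, Corollary E.4) shows that the reconstruction has tail measure $(h_{\rm hom}\circ f)_\#\mu$, which in general differs from $\mu$. Equality is attainable at the dimensions of Theorem 5. For $A\subset\mathbb O_D$, let $\Sigma(A)\subset S^{D-1}$ be the closed set of all limits of $\pi(x_k)$ with $x_k\in A$ and $\|x_k\|\to\infty$.

**Proposition 11** (Exact round trip, proof in Appendix E.1)**.** *Assume (a) or (b) of Theorem 5, with $\ell<D$. Let $A\subseteq U$ be closed in $\mathbb R^D$, and suppose that $\Sigma(A)$ is covered by countably many submanifolds of $S^{D-1}$ of dimension at most $m-1$. Then there are an encoder $f$ faithful on $U$ and a decoder (6.1), defined on all of $\mathbb O_\ell$, such that $h(f(x))=x$ for every $x\in A$. Moreover,*

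$$(h_{\rm hom}\circ f)_\#\mu=\mu$$

*for the tail measure $\mu$ of every regularly varying $X$ whose exceedances over some threshold lie in $A$ almost surely.*

**The cost of preserving factorisation.** Call a radius-preserving encoder *factorisation-preserving above $u$* if it preserves independence of radius and direction, conditional on $r_D(X)>u$, for every law with positive exceedance probability. Anonymous (2026, Proposition 11) proves that the measurable encoders with this property are those of the form $r_D(x)e(\theta(x))$ on $\{r_D>u\}$, with $e$ measurable. This requirement can almost double the latent dimension.

**Corollary 12** (Dimension cost of factorisation, proof in Appendix E.2)**.** *Let $D\ge2m+2$ and $u>0$, and use Euclidean radii. There is a smoothly embedded $m$-sphere $U\subset\{\|x\|>u\}$ that is embedded by a smooth radius-preserving encoder with $\ell=m+2$. Every continuous radius-preserving encoder that is injective on $U$ and factorisation-preserving above $u$ has $\ell\ge2m+2$.*

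## 7 RELATED WORK

**Autoencoders and embedding dimension.** The closest work is Anonymous (2026), which introduced the architecture, the bound $2m+2$ and the questions answered here. Batson et al. (2021) and Kvalheim & Sontag (2023) study obstructions to unconstrained autoencoding that arise from the topology of the data. The proof of Theorem 5 is a refinement of Whitney's general-position argument.

**Lifting maps to embeddings.** Preserving the radius without homogeneity amounts to lifting the function $r_D|_U$ to an embedding. Pasynkov (1998) shows that a map of metric compacta with $k$-dimensional fibres and $p$-dimensional target lifts with $2k+p+1$ further coordinates. For $p=1$ this gives the same counts as Theorem 5. His lift is only continuous and may depend on the whole point, and Remark 8 shows that the homogeneous analogue of his theorem is false. Smooth lifts are studied by Kitazawa (2018) for particular Morse functions, and by Melikhov (2017) for maps that do not lower dimension. Lemma D.1 is a level-preserving form of the classical method of embedding a punctured manifold and then filling the puncture (Haefliger & Hirsch, 1963).

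**Van Kampen–Flores obstructions.** The topological input to Theorem 7 is known. Lemma C.1(i) is a conical form of the van Kampen–Flores theorem, whose Borsuk–Ulam proof identifies a deleted join with a sphere (Matoušek, 2003, Chapter 5; see also Jevtić & Živaljević, 2021). Lemma C.1(ii) is a variant of the chirality theorem of Frick & Harrison (2020, Corollary 1.3), with a transposition of vertices in place of a mirror. Distributing the edges of a nonplanar graph among layers that share one drawing is a device from simultaneous graph embedding (Brass et al., 2007). Our contribution is to realise these obstructions along the rays through a single smooth manifold of arbitrary type.

## 8 DISCUSSION

The worst-case latent dimension of an HAE is $\min\{D,2m+2\}$ in general and $\min\{D,2m+1\}$ on plateau-free data. For tame data in high ambient dimension, the excess over Whitney's bound comes from special positions of the origin.

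**Limitations.** The results concern existence. They give no bounds on network size, sample size or bi-Lipschitz constants. Theorem 10 requires freedom to move the origin, which is unavailable when zero has a physical meaning. The decoder in Proposition 11 is only shown to be continuous.

**Outlook.** It remains to decide which manifolds need the additional coordinate in Theorem 10(a), and how fast the best distortion grows as the origin approaches an exceptional position.

## A PRELIMINARIES

By compactness of the sphere, every radial functional lies between two positive multiples of the Euclidean norm. Hence every HAE encoder extends continuously to $\mathbb R^D$ by $f(0)=0$. Note also that $\ker d\pi_x=\mathbb Rx$.

The encoder (3.1) factors as $f_g=\Psi\circ\Phi$, where

$$\Phi(x):=\big(r_D(x),g(\pi(x))\big),\qquad \Psi(\rho,w):=\rho\,\frac{[w,1]}{r_\ell([w,1])}.\tag{A.1}$$

The map $\Psi$ is a homeomorphism from $(0,\infty)\times\mathbb R^{\ell-1}$ onto $\{z:z_\ell>0\}$, with inverse

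$$z\mapsto\big(r_\ell(z),(z_1,\dots,z_{\ell-1})/z_\ell\big).$$

Both $\Psi$ and its inverse are locally Lipschitz when $r_\ell$ is Lipschitz, and smooth when $r_\ell$ is smooth.

**Lemma A.1** (Criterion for faithfulness)**.** *The encoder $f_g$ is faithful on $U$ if the following hold.*

*(i) $\Phi$ is injective on $U$.*

*(ii) Whenever $x\in U$, $0\ne v\in T_xU$ and $d(g\circ\pi)_xv=0$, either $v\in\mathbb Rx$, or $r_D$ is smooth near $x$ and $d(r_D)_xv\ne0$.*

*Proof.* By the properties of $\Psi$, it suffices to verify Definition 3 for $\Phi$. Injectivity is (i). If $r_D$ is smooth, then $d(r_D)_xx=r_D(x)>0$, so (ii) shows that $\Phi|_U$ is an immersion.

Let $r_D$ be Lipschitz and let $K\subset U$ be compact. The map $\Phi$ is locally Lipschitz, hence Lipschitz on $K$. Suppose that the lower Lipschitz bound fails. Then there are $x_k,y_k\in K$ with

$$\delta_k:=\|x_k-y_k\|>0,\qquad \|\Phi(x_k)-\Phi(y_k)\|=o(\delta_k).$$

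Pass to a subsequence along which $x_k$, $y_k$ and $(x_k-y_k)/\delta_k$ converge. By (i), the first two sequences have the same limit $x$. Since $U$ is embedded, the third limit is a unit vector $v\in T_xU$.

Taking difference quotients gives $d(g\circ\pi)_xv=0$, and also $d(r_D)_xv=0$ if $r_D$ is smooth near $x$. Thus $v\in\mathbb Rx$ by (ii), and $\|\pi(x_k)-\pi(y_k)\|=o(\delta_k)$. We also have $|r_D(x_k)-r_D(y_k)|=o(\delta_k)$. The identity

$$y=r_D(y)\,\frac{\pi(y)}{r_D(\pi(y))}$$

expresses $y$ as a locally Lipschitz function of $(r_D(y),\pi(y))$. Hence $\delta_k=o(\delta_k)$, a contradiction. □

## B EXISTENCE FOR ARBITRARY RADIAL FUNCTIONALS

### B.1 General position

**Lemma B.1** (Exceptional matrices)**.** *Let $P$ be a $p$-manifold, let $Z\subseteq P$ be closed, and let $w:P\to\mathbb O_D$ and $\beta:P\to\mathbb R^n$ be smooth. Put*

$$\mathcal B:=\{J\in\mathbb R^{n\times D}:Jw(z)=\beta(z)\text{ for some }z\in Z\}.$$

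*If $p<n$, or if $p=n$ and $Z$ is null, then $\mathcal B$ is null and meagre. If $p=n$ and $Z$ has empty interior, then $\mathcal B$ is meagre.*

*Proof.* Since $w(z)\ne0$, the linear map $J\mapsto Jw(z)$ is onto. Hence

$$I:=\{(z,J):Jw(z)=\beta(z)\}$$

is a manifold of dimension $nD+p-n$, and the projection $I\to P$ is a submersion. Let $I_Z$ be the preimage of $Z$, and let $q:I\to\mathbb R^{n\times D}$ be the other projection. Then $\mathcal B=q(I_Z)$ is $\sigma$-compact.

If $p<n$, the whole image of $q$ is null. If $p=n$ and $Z$ is null, then $I_Z$ is null, and so is its smooth image in a space of the same dimension. A $\sigma$-compact null set is meagre.

Now let $p=n$ and let $Z$ have empty interior. Submersions are open, so the closed set $I_Z$ is nowhere dense. The critical values of $q$ form a $\sigma$-compact set, which is null by Sard's theorem and therefore meagre. The regular points are covered by countably many open sets that $q$ maps diffeomorphically onto open sets. The part of $I_Z$ in each of them has nowhere dense image. Thus $\mathcal B$ is meagre. □

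### B.2 Existence of faithful encoders

*Proof of Theorem 5.* Suppose first that $\ell\ge D$. Let $\iota:\mathbb R^D\to\mathbb R^\ell$ append zeros, and put $f(x):=r_D(x)\,\iota x/r_\ell(\iota x)$. Writing $z'$ for the first $D$ coordinates of $z$, the map $z\mapsto r_\ell(z)z'/r_D(z')$ is a left inverse of $f$, defined on $\{z'\ne0\}$. Both maps are locally Lipschitz or smooth when the radial functionals are. Hence $f$ is faithful.

Suppose now that $\ell<D$, and put $n:=\ell-1$. Then $n\ge2m+1$ in case (a) and $n\ge2m$ in case (b). Define

$$\begin{aligned}P_1&:=\{(x,y)\in U\times U:\pi(x)\ne\pi(y)\},& w_1(x,y)&:=\pi(x)-\pi(y),\\ P_2&:=\{(x,v)\in TU:\|v\|=1,\ v\notin\mathbb Rx\},& w_2(x,v)&:=d\pi_xv.\end{aligned}$$

These manifolds have dimensions $2m$ and $2m-1$, and the smooth maps $w_1,w_2$ do not vanish. Let

$$Z_1:=\{(x,y)\in P_1:r_D(x)=r_D(y)\},\qquad Z_2:=P_2.$$

The set $Z_1$ is closed in $P_1$. If it contains a product $W\times W'$ of nonempty open sets, then $W$ and $W'$ are plateaus. So $Z_1$ has empty interior in case (b). If all level sets of $r_D|_U$ are null, then $Z_1$ is null by Fubini's theorem.

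Apply Lemma B.1 to $(P_i,Z_i,w_i)$ with $\beta=0$, for $i=1,2$. The union of the two exceptional sets is meagre, and it is null in the stated cases. Choose $J$ outside it and put $g(\xi):=J\xi$.

Distinct points of equal magnitude lie on different rays, so they form a pair in $Z_1$ and are separated by $g\circ\pi$. This is condition (i) of Lemma A.1. Since $Jw_2$ does not vanish, $d(g\circ\pi)_xv=0$ forces $v\in\mathbb Rx$. This is condition (ii). □

### B.3 Plateaus with disjoint directions

*Proof of Proposition 6.* Put $n:=\ell-1\ge2m$. The differential of $r_D|_U$ vanishes on $\Pi$, whereas $d(r_D)_xx>0$. Hence $x\notin T_xU$ for $x\in\Pi$, and $\pi|_U$ is an immersion at these points. It is also injective on the compact set $\Pi$. It therefore embeds a compact neighbourhood $W$ of $\Pi$, which we take to be a submanifold with boundary.

Choose a smooth embedding $\gamma:U\to\mathbb R^n$ (Whitney, 1944). Extending from $\pi(W)$ gives a smooth map $g_0:S^{D-1}\to\mathbb R^n$ with $g_0\circ\pi=\gamma$ on $W$. Put $g(\xi):=g_0(\xi)+J\xi$. Embeddings of a compact manifold form a $C^1$-open set, so $g\circ\pi$ embeds $W$ for all small $J$.

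We use the notation of Appendix B.2. The set $Z_1\setminus(\Pi\times\Pi)$ has empty interior in the manifold $P_1\setminus(\Pi\times\Pi)$, because every nonempty open product in $Z_1$ is a product of plateaus. Apply Lemma B.1 to this set with $\beta(x,y)=g_0(\pi(y))-g_0(\pi(x))$. Apply it also to $P_2$ with $\beta(x,v)=-d(g_0\circ\pi)_xv$.

By Baire's theorem, there are arbitrarily small $J$ outside both exceptional sets. For such $J$, the map $g\circ\pi$ separates the pairs of $Z_1$ outside $\Pi\times\Pi$ by the choice of $J$, and the remaining pairs because it embeds $W$. Condition (ii) of Lemma A.1 holds as before. □

## C OPTIMALITY OF THE LATENT DIMENSION

Fix $s\ge1$. Call $(a,b)$ a *sparse pair* if $a,b\in\mathbb R^{2s+1}$ are nonnegative, are not both zero, and have disjoint supports of size at most $s$ each. Let $T$ be the matrix that exchanges the first two coordinates.

### C.1 Collisions of sparse pairs

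We use two classical theorems of Borsuk. A continuous odd map $S^k\to\mathbb R^n$ has a zero if $n\le k$, and a continuous odd map $S^k\to S^k$ has odd degree.

**Lemma C.1** (Static and moving collisions)**.** *Let $F:\mathbb R^D\to\mathbb R^\ell$ be continuous, and let $(V_t)_{t\in[0,1]}$ be a continuous path in $\mathbb R^{D\times(2s+1)}$. Suppose that either*

*(i) $\ell\le2s-1$, or*

*(ii) $\ell=2s$ and $V_1=V_0T$.*

*Then $F(V_ta)=F(V_tb)$ for some $t\in[0,1]$ and some sparse pair $(a,b)$.*

*Proof.* Let $H\subset\mathbb R^{2s+1}$ be the hyperplane of vectors with coordinate sum zero, and let $S(H)\cong S^{2s-1}$ be its unit sphere. For $w\in S(H)$, let $\operatorname{med}(w)$ be the median coordinate. Let $a(w)$ and $b(w)$ be the positive and negative parts of $w-\operatorname{med}(w)\mathbf 1$.

At most $s$ coordinates lie strictly on each side of the median, and $w$ is not a constant vector. So $(a(w),b(w))$ is a sparse pair. It depends continuously on $w$, and

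$$a(-w)=b(w),\qquad a(Tw)=Ta(w),\qquad b(Tw)=Tb(w).$$

Consequently

$$G_t(w):=F(V_ta(w))-F(V_tb(w))$$

is continuous in $(t,w)$ and odd in $w$. In case (i), $G_0$ has a zero.

In case (ii), suppose that no $G_t$ has a zero. The maps $G_t/\|G_t\|:S(H)\to S^{2s-1}$ are then odd and homotopic, so they share an odd degree $k$. But $G_1=G_0\circ T$, and $T$ acts on $H$ as a reflection. Hence $k=-k$, a contradiction. □

### C.2 Matching lower bounds

We use the disc theorem (Hirsch, 1976, Chapter 8, Theorem 3.1). Two smooth embeddings of a closed $k$-disc in a connected manifold of dimension greater than $k$ are related by a compactly supported ambient isotopy. In ambient dimension at least two, the same holds for finite disjoint unions of discs. Indeed, one can move the discs in turn inside the complement of those already placed, which is connected.

*Proof of Theorem 7.* When $D\le2m+1$, part (a) follows from part (b). It therefore suffices to treat the following three cases, in which $d$ is the lower bound to be proved.

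| Case | $d$ | Path $V_t$ | Cells |
|---|---|---|---|
| (a), $D\ge2m+2$ | $2m+2=2s$ | constant | flat |
| (b), $d$ even | $\min\{D,2m+1\}=2s$ | constant | swept |
| (b), $d$ odd | $\min\{D,2m+1\}=2s+1$ | $V_1=V_0T$ | swept |

The second column defines $s$. We have $s=m+1$ in the first case and $1\le s\le m$ in the others, and always $D\ge d$.

*Step 1: the matrices.* By homogeneity, $r_D$ is smooth on some nonempty open convex cone $C\subset\mathbb O_D$. Call a $D\times(2s+1)$ matrix *admissible* if its columns lie in $C$ and any $2s$ of them are linearly independent.

In the convex open set $C^{2s+1}$, the inadmissible matrices form a closed subset. Stratifying by the ranks of the $D\times2s$ submatrices shows that this subset is a finite union of submanifolds of codimension at least $D-2s+1$. Since $D\ge2s$, an admissible $V_0$ exists.

In the first two cases put $V_t:=V_0$. In the third case the codimension is at least two, so the admissible matrices form a connected open set. This set contains $V_0T$. Choose a smooth admissible path from $V_0$ to $V_1=V_0T$, constant for $t\le0$ and for $t\ge1$.

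*Step 2: the cells.* List the pairs of disjoint $s$-element subsets of $\{1,\dots,2s+1\}$ as $(A_j,B_j)$, for $j=1,\dots,j_0$. For an $s$-element subset $S$, let $\sigma_S$ be the simplex of nonnegative vectors supported in $S$ with coordinate sum one. For $S\in\{A_j,B_j\}$ define

$$Q_{j,S}:=\begin{cases}\{2j\,\theta(V_0a):a\in\sigma_S\}&\text{(flat cells)},\\ \{(2j+t)\,\theta(V_ta):a\in\sigma_S,\ t\in[0,1]\}&\text{(swept cells)}.\end{cases}$$

These compact sets are pairwise disjoint. Cells with different $j$ have disjoint ranges of magnitude. If the two cells with the same $j$ met, they would do so at the same $t$, giving a linear dependence among $2s$ columns of $V_t$. Let $Q$ be the union of the cells, and let $\eta>0$ be the least distance between two of them.

The columns of $V_t$ indexed by $S$ are independent, so $V_t$ maps the affine hull of $\sigma_S$ injectively onto an affine space that misses the origin. Also $V_t\sigma_S\subset C$, where $\theta$ is smooth with $\ker d\theta_x=\mathbb Rx$. Hence $a\mapsto\theta(V_ta)$ is an injective immersion near $\sigma_S$ in its affine hull. For swept cells, $t$ is recovered smoothly from the magnitude.

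Each parametrisation therefore extends to an injective immersion on a neighbourhood of its compact convex domain. It follows that the cells lie in pairwise disjoint, smoothly embedded closed $k$-discs in $\mathbb O_D$. Here $k=s-1$ for flat cells and $k=s$ for swept cells, so $k\le m<D$.

Choose the same number of disjoint smooth closed $k$-discs in $U_0$. The disc theorem moves them onto the discs just constructed, and carries $U_0$ to a submanifold $U\supseteq Q$.

*Step 3: the collision.* Let $f$ be an HAE encoder with $\ell<d$, extended by $f(0)=0$. Lemma C.1 gives $t$ and a sparse pair $(a,b)$ with $f(V_ta)=f(V_tb)$. Applying $r_\ell$ yields

$$r_D(V_ta)=r_D(V_tb).$$

At least one of $V_ta$ and $V_tb$ is nonzero by admissibility, so both are. Dividing by the common magnitude gives $e(\theta(V_ta))=e(\theta(V_tb))$.

Choose $j$ with $\operatorname{supp}a\subseteq A_j$ and $\operatorname{supp}b\subseteq B_j$. Put $\rho:=2j$ for flat cells and $\rho:=2j+t$ for swept cells. The points

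$$\rho\,\theta(V_ta)\in Q_{j,A_j},\qquad\rho\,\theta(V_tb)\in Q_{j,B_j}$$

have the same image under $f$ and are at distance at least $\eta$. This proves the lower bound for every set that contains $Q$.

*Step 4: removing plateaus in (b).* Let $\mathcal F$ be the Fréchet space of smooth functions on $U$ that vanish on $Q$. For $\varphi\in\mathcal F$ small in $C^1$, the maps

$$x\mapsto\exp(\tau\varphi(x))\,x,\qquad \tau\in[0,1],$$

form an isotopy of embeddings of $U$ that fixes $Q$. Put $\varrho:=\log r_D|_U$. At $\tau=1$, the logarithm of the magnitude is $\varrho+\varphi$.

Let $W$ be a nonempty open subset of $U\setminus Q$. The functions $\varphi$ for which $\varrho+\varphi$ is constant on $W$ form a closed subset of $\mathcal F$. This subset has empty interior, as one sees by adding a small bump function supported in $W$. Apply Baire's theorem over a countable base of such sets $W$. We obtain an arbitrarily small $\varphi$ for which $\varrho+\varphi$ is constant on no nonempty open subset of $U\setminus Q$.

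Nor is $\varrho+\varphi$ constant on an open set that meets $Q$. Each point of a swept cell lies on a curve in that cell along which the magnitude $2j+t$ strictly increases. The perturbed manifold is thus plateau-free and still contains $Q$.

If $r_D$ is smooth, the same curves show that $\varrho$ has no critical point on $Q$. Choose a smooth function $\chi$ that vanishes near $Q$ and equals one on an open neighbourhood $W$ of the critical set. Take instead $\varphi(x):=\chi(x)\langle p,x\rangle$ with $p\in\mathbb R^D$. For small $p$, the function $\varrho+\varphi$ has no critical point on the compact set $U\setminus W$. For almost every $p$, it is Morse on $W$ (Guillemin & Pollack, 1974, §1.7). The perturbed magnitude is then a Morse function whose critical points lie outside $Q$. □

## D GENERIC CHOICE OF ORIGIN

### D.1 Embeddings with a prescribed coordinate

We use two classical results. A compact connected $m$-manifold with nonempty boundary embeds smoothly in $\mathbb R^{2m-1}$ (Hirsch, 1961). For $k\ge2$, any two smooth embeddings $S^k\to\mathbb R^{2k+1}$ are smoothly isotopic (Wu, 1958; Haefliger, 1961).

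**Lemma D.1** (Prescribed height)**.** *Let $M$ be a compact connected $m$-manifold. Let $\varrho:M\to\mathbb R$ be smooth and attain its maximum at a single point $p$, which is a nondegenerate critical point. Then there is a smooth $\gamma:M\to\mathbb R^{2m-1}$ such that $(\varrho,\gamma)$ is an embedding.*

*Proof.* By the Morse lemma and uniqueness of the maximum, the superlevel sets close to the maximum are coordinate discs. After an increasing affine change of $\varrho$, there is thus a chart $y$ centred at $p$ such that $\varrho=-\|y\|^2$ on $B:=\{\|y\|\le4\}$ and $\varrho<-16$ outside $B$. Let $M_0:=M\setminus\{\|y\|<3\}$.

We claim that there are an embedding $\phi:M_0\to\mathbb R^{2m-1}$ and a linear injection $L:\mathbb R^m\to\mathbb R^{2m-1}$ such that the embeddings $\omega\mapsto\phi(3\omega)$ and $\omega\mapsto L\omega$ of $S^{m-1}$ are smoothly isotopic.

- For $m\ge3$, this follows from the two results quoted above.
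- For $m=1$, embed the arc $M_0$ in $\mathbb R$ and take $L=\pm1$ according to the order of its endpoints.
- For $m=2$, the surface $M_0$ is a disc or a boundary connected sum of punctured tori or Möbius bands. The standard punctured torus and the band with one half-twist have unknotted boundary in $\mathbb R^3$, and so do their standard boundary connected sums. Any two parametrised unknots are smoothly isotopic.

Now define a smooth family of embeddings $\psi_t:S^{m-1}\to\mathbb R^{2m-1}$, for $0<t\le4$, in three stages.

- On $(0,2]$ put $\psi_t(\omega):=\alpha(t)L\omega$. Here $\alpha$ is smooth and positive, equals $t$ near $0$ and equals $1$ near $2$.
- On $[2,3]$ use the isotopy of the claim, made stationary near both ends.
- On $[3,4]$ put $\psi_t(\omega):=\phi(\tau(t)\omega)$. Here $\tau:[3,4]\to[3,4]$ is smooth, equals $3$ near $3$ and equals $t$ near $4$.

Set $\gamma(t\omega):=\psi_t(\omega)$ on $B\setminus\{p\}$, $\gamma(p):=0$, and $\gamma:=\phi$ outside $B$. This map equals $L$ near $p$ and $\phi$ near $\partial B$, so it is smooth.

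Each level set of $\varrho$ is $\{p\}$, a sphere $\{\|y\|=t\}$, or a subset of $M\setminus B$. The map $\gamma$ is injective on each of these, so $(\varrho,\gamma)$ is injective. At $p$ and outside $B$, $\gamma$ is itself an immersion. On $B\setminus\{p\}$, the kernel of $d\varrho$ is the tangent space of a sphere $\{\|y\|=t\}$, on which $d\gamma$ is injective. Thus $(\varrho,\gamma)$ is an injective immersion of a compact manifold. □

### D.2 Embeddings about almost every origin

*Proof of Theorem 10.* Let $N\subset S^D$ be as in Definition 9.

*Step 1: directions determine points.* Let $\mathcal C\subset\mathbb R^{D+1}$ be the union of the spaces $\mathbb Rp+\mathbb Rp'$ and $\mathbb Rp+T_pN$ over $p,p'\in N$. It is the union of smooth images of manifolds of dimensions $2m+2$ and $2m+1$, possibly with corners. Since $2m+2<D+1$, it is null. It is also invariant under scaling. By Fubini's theorem, $[c,1]\notin\mathcal C$ for almost every $c\in\mathbb R^D$.

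Fix such a $c$, and let $R[y,\tau]:=y-\tau c$. This linear map $\mathbb R^{D+1}\to\mathbb R^D$ has kernel $\mathbb R[c,1]$, so it is injective on each of the spaces that make up $\mathcal C$. In particular it does not vanish on $N$, and so $c\notin U$. Define $\Theta:=\pi\circ R:N\to S^{D-1}$.

If $\Theta(p)=\Theta(p')$, then $R(p-\lambda p')=0$ for some $\lambda>0$. Hence $p=\lambda p'$, and $p=p'$ because both are unit vectors. If $v\in T_pN$ and $d\Theta_pv=0$, then $Rv\in\mathbb R\,Rp$. Hence $v\in\mathbb Rp$, and $v=0$ because $v\perp p$. So $\Theta$ is an embedding of the compact manifold $N$, and $\Theta(\kappa(x))=\pi(x-c)$.

Every smooth $\gamma:N\to\mathbb R^{\ell-1}$ therefore equals $g\circ\Theta$ for a smooth $g:S^{D-1}\to\mathbb R^{\ell-1}$. For this $g$, the map $\Phi$ of (A.1) satisfies

$$\Phi(x-c)=\big(r_D(x-c),\gamma(\kappa(x))\big),\qquad x\in U.\tag{D.1}$$

*Step 2: parts (a) and (b).* If $\gamma$ is an embedding, then (D.1) and Lemma A.1 show that $f_g$ is faithful on $U-c$. A collar embeds $N$ in its own interior, which is diffeomorphic to $U$. So $N$ embeds in $\mathbb R^{\operatorname{emb}(U)}$, which proves (a).

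In (b), each of the finitely many components of $N$ has nonempty boundary. Each embeds in $\mathbb R^{2m-1}$ by Hirsch's theorem, and translations make the images disjoint.

*Step 3: part (c).* The components of $N$ without boundary correspond to the compact components $M$ of $U$. For almost every $c$, the function $\|x-c\|^2$ is Morse on $M$ (Milnor, 1963, Theorem 6.6). The function $c\mapsto\max_{x\in M}\|x-c\|^2$ is convex, hence differentiable almost everywhere. At a point of differentiability its gradient equals $2(c-x)$ for every maximiser $x$, so the maximiser is unique.

For almost every $c$, Lemma D.1 thus applies to $\|x-c\|^2$ on every compact component. Use it to define $\gamma$ there. On the other components of $N$, let $\gamma$ be an embedding in $\mathbb R^{2m-1}$. Translate the finitely many compact images so that they are disjoint, and append zeros if $\ell>2m$. Since $c\notin U$, the map (D.1) is then a smooth injective immersion, and Lemma A.1 applies. □

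**Example D.2** (The additional coordinate can be necessary)**.** The manifold $\mathbb{RP}^3$ embeds smoothly in $\mathbb R^5$ (Wall, 1965). Its normal bundle is an oriented plane bundle with zero Euler class (Milnor & Stasheff, 1974, §11), and hence is trivial. The boundary of a tubular neighbourhood is $\mathbb{RP}^3\times S^1$, so $\operatorname{emb}(\mathbb{RP}^3\times S^1)=5$.

Regard $\mathbb{RP}^3$ as a submanifold of $S^5$. For $D\ge10$, let

$$U:=\{(y,\,2+\cos t,\,\sin t,\,0,\dots,0):y\in\mathbb{RP}^3,\ t\in\mathbb R\}\subset\mathbb R^D.$$

On $U$ we have $\|x\|^2=6+4\cos t$. So $6$ is a regular value, and its level set consists of two copies of $\mathbb{RP}^3$. The same holds for $\|x-c\|^2$ whenever $c$ is small.

With Euclidean radii, a faithful encoder of $U-c$ with $\ell=5$ would therefore embed $\mathbb{RP}^3$ smoothly in $S^4$. If a compact connected 3-manifold embeds smoothly in $S^4$, the torsion of its first homology has the form $G\oplus G$ (Hantzsche, 1938). This fails for $H_1(\mathbb{RP}^3)=\mathbb Z/2$.

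## E CONSEQUENCES FOR EXTREME-VALUE ANALYSIS

### E.1 Exact round trip

*Proof of Proposition 11.* Write $\Sigma:=\Sigma(A)$, and let $\Sigma_1,\Sigma_2,\dots$ be the submanifolds that cover it. The pairs of distinct points in $\Sigma_i\times\Sigma_j$ form a manifold of dimension at most $2m-2<\ell-1$. By Lemma B.1 with $w(\xi,\xi')=\xi-\xi'$, every $J$ outside a meagre set is injective on $\Sigma$. Choose $J$ outside this set and outside the exceptional set of Theorem 5. The resulting encoder $f$ is faithful on $U$, and its angular map $e$ is injective on $\theta(\Sigma)$.

Since $A$ is closed in $\mathbb R^D$ and misses the origin, the set

$$\hat A:=\big\{\big(\theta(x),(1+r_D(x))^{-1}\big):x\in A\big\}\ \cup\ \big(\theta(\Sigma)\times\{0\}\big)$$

is a compact subset of $\mathbb S_r^{D-1}\times[0,1]$. The continuous map $(\xi,\tau)\mapsto(e(\xi),\tau)$ is injective on $\hat A$, and hence a homeomorphism onto a closed subset of $\mathbb S_r^{\ell-1}\times[0,1]$. On that subset define the continuous map $\Delta(e(\xi),\tau):=\xi$.

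A continuous map into $S^n$ from a closed subset of a separable metric space of dimension at most $n$ extends to the whole space (Hurewicz & Wallman, 1941, Theorem VI 4). The shell $\mathbb S_r^{D-1}$ is homeomorphic to $S^{D-1}$, and $\mathbb S_r^{\ell-1}\times[0,1]$ has dimension $\ell\le D-1$. So $\Delta$ extends to a continuous map $\mathbb S_r^{\ell-1}\times[0,1]\to\mathbb S_r^{D-1}$.

Put $\tilde E:=\Delta(\cdot,0)$. Then (6.1) becomes

$$h(z)=r_\ell(z)\,\Delta\big(\theta(z),(1+r_\ell(z))^{-1}\big),\qquad h_{\rm hom}(z)=r_\ell(z)\,\Delta(\theta(z),0).$$

Both maps are defined on all of $\mathbb O_\ell$. By construction, $h\circ f$ is the identity on $A$, and $h_{\rm hom}\circ f$ is the identity on the cone $\pi^{-1}(\Sigma)$.

It remains to show that $\mu$ is concentrated on this cone. Let $\chi$ be continuous with compact support in the open set $\mathbb O_D\setminus\pi^{-1}(\Sigma)$. For large $t$, the set $b(t)\operatorname{supp}\chi$ lies above the threshold. For large $t$ it also misses $A$, since otherwise the compact set $\pi(\operatorname{supp}\chi)$ would contain a point of $\Sigma$. Hence $\chi(X/b(t))=0$ almost surely for large $t$, and $\int\chi\,d\mu=0$. □

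### E.2 Dimension cost of factorisation

*Proof of Corollary 12.* Apply Theorem 7(a) to a round $m$-sphere. Dilate the result so that it lies in $\{\|x\|>u\}$, and call it $U$. By homogeneity, dilation does not affect the injectivity of an HAE encoder.

Extend a diffeomorphism $U\to S^m$ to a smooth map $\gamma:\mathbb R^D\to\mathbb R^{m+1}$. With $\Psi$ as in (A.1), the encoder $x\mapsto\Psi(\|x\|,\gamma(x))$ is smooth, preserves the radius and embeds $U$ in $\mathbb R^{m+2}$.

Now let $f$ be continuous, radius-preserving and factorisation-preserving above $u$. By the characterisation quoted in §6, $f(x)=\|x\|\,e(\pi(x))$ for $\|x\|>u$. The map $e(\xi)=f((u+1)\xi)/(u+1)$ is continuous, so $f$ agrees on $U$ with an HAE encoder. If $f$ is injective on $U$, Theorem 7(a) gives $\ell\ge2m+2$. □
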